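# On the number of skip connections that remove bad local valleys in ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep sigmoid network has no bad local valleys on $N$ training samples once $N$ of its hidden neurons are connected to the output. We ask how many such skip connections are needed for ReLU and leaky ReLU. For leaky ReLU the worst-case answer is $\Theta(N(N+K))$, where $K$ is the number of neurons left unconnected. With two hidden layers, no weight sharing and $K=0$, it is $N^2/8+O(N)$. For ReLU no number suffices in general, even if $K=0$. However, $O(N(N+K))$ skip connections suffice for every fully connected ReLU network of width at least two.

## 1 Introduction

Most guarantees against bad local valleys require a hidden layer with as many neurons as there are training samples. Nguyen, Mukkamala and Hein (2019) found a way around this requirement. They connect $N$ hidden neurons, taken from arbitrary layers, directly to the output. For sigmoid-type activations, the outputs of these neurons on the $N$ samples are linearly independent for almost all parameters. Every valley therefore contains a point from which the loss can be driven to its infimum by moving the output weights alone.

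That argument needs analytic activations. For ReLU and leaky ReLU, linear independence fails on open sets. In a wide layer one repairs this by disconnecting a linearly dependent neuron and moving it elsewhere. In a skip network the same neuron may be indispensable to the layers above it. This raises the question studied here: *do skip connections to the output remove bad valleys for piecewise linear activations, and how many does it take?*

**Our contributions.** Suppose that $M$ hidden neurons are connected to the output and $K$ are not. The table shows which $M$ excludes bad valleys, and for which $M$ we construct one.

| Activation | Architecture | No bad valley if $M$ exceeds | Bad valley with $M$ equal to |
|---|---|---|---|
| leaky ReLU | arbitrary | $\binom N2+K(N-1)$ | $\Omega(N(N+K))$ |
| leaky ReLU | two hidden layers, unshared weights, $K=0$ | $N-1+(N-1)^2/8$ | $(N-4)^2/8-2$ |
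| ReLU | fully connected, widths $\ge2$ | $\binom N2+K(N-1)+2N$ | |
| ReLU | arbitrary, $K=0$ | no bound exists | any $M\ge7$, for one fixed $N$ |

The positive results hold for every convex loss that is bounded below, and need no distributional assumption. To our knowledge they are the first of this kind for ReLU or leaky ReLU networks without a wide layer. The counterexamples use the cross-entropy loss with two classes.

## 2 Description of network architecture

We use the architectures of Nguyen, Mukkamala and Hein (2019). The hidden units $1,\dots,H$ are numbered layer by layer.

1. A unit $j$ of the first layer reads a set $S_j$ of input coordinates.
2. A higher unit reads a nonempty set of hidden units from lower layers.
3. Units of one layer with the same number of inputs may share their weight vector. Every unit has its own bias.
4. $M$ hidden units, the *skip units*, are connected to all $m$ outputs with independent weights. We put $K=H-M$.

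The network is *fully connected* if every hidden unit reads exactly the whole preceding layer and no weights are shared. The activation is
$$\sigma(t)=\max(t,at),\qquad 0\le a<1,$$
which is ReLU for $a=0$ and leaky ReLU for $a>0$.

Let $x_1,\dots,x_N$ be the training inputs, and let $U$ collect the hidden weights and biases. We write $g_j\in\mathbb R^N$ for the pre-activations of unit $j$ on the training set, and $f_j=\sigma(g_j)$. Above the first layer,
$$g_j=b_j\mathbf 1+\sum_{k\to j}u_{k\to j}f_k .$$
The outputs of the skip units are the columns of $\Psi(U)\in\mathbb R^{N\times M}$. The loss is
$$\Phi(U,V)=\varphi(\Psi(U)V),\qquad V\in\mathbb R^{M\times m},$$
where $\varphi:\mathbb R^{N\times m}\to\mathbb R$ is convex and bounded below. Our main objects are the nested subspaces
$$E_j=\operatorname{span}\{f_k: k\le j,\ k\text{ a skip unit}\},\qquad E_0=\{0\},\qquad E=E_H .$$

## 3 Main result

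We keep the data condition of Nguyen, Mukkamala and Hein (2019) throughout.

**Assumption 3.1.** For every first-layer unit $j$, the restrictions $x_1|_{S_j},\dots,x_N|_{S_j}$ are pairwise distinct.

**Definition 3.2.** A *local valley* is a connected component of a set $L_\alpha=\{\Phi<\alpha\}$. It is *bad* if the infimum of $\Phi$ on it exceeds $\inf\varphi$.

The idea of the proof is to move many linearly dependent units at once, so that their effects on all other units cancel. The motion continues until a sample reaches the kink of one of the moving units. At that moment a new direction enters the span. We need some terminology to make this precise.

Fix a local valley, and let $\Omega$ be its projection to the $U$-coordinates, which is open. Call $U\in\Omega$ *maximal* if it maximizes $\sum_j\dim E_j$ over $\Omega$. Ranks are lower semicontinuous, so the maximal points form a nonempty open set on which every $\dim E_j$ is locally constant.

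Call $U$ *regular* if no $g_j(i)$ is zero and every equality $g_j(i)=g_j(i')$ that holds at $U$ also holds near $U$. Regular points are dense (Lemma A.2). We fix a regular maximal point $U$.

A skip unit $j$ is *redundant* if $f_j\in E_{j-1}$. All other hidden units, including the $K$ non-skip units, are *essential*.

Now go through $j=1,\dots,H$. At step $j$, split the samples that are not yet settled into level sets of $g_j$. Each of these sets whose indicator vector lies in $E_{j-1}$ becomes a *settled group*. The pair $(j,i)$ is *tracked* if sample $i$ is still unsettled after step $j$. A unit is *live* if it belongs to a tracked pair. For $a>0$ all settled groups are singletons, by Lemma A.2.

**Lemma 3.3.** Let $a>0$, or let the network be fully connected. Let $\dot U$ be a direction that changes only biases and first-layer weights, and let $\dot g_j,\dot f_j$ be the corresponding derivatives at $U$.

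1. If $\dot g_t=0$ for every live essential unit $t\le j$, then $\dot f_k\in E_{k-1}$ for all $k\le j$.
2. If $\dot g_t=0$ for every live essential unit $t$, then $\dot g_j(i)=0$ for every tracked pair $(j,i)$.

**Proof.** A superscript $s$ denotes evaluation at $U^s=U+s\dot U$.

*1.* For small $s$ no pre-activation changes sign, so $f_k^s=f_k+s\dot f_k$. We use induction on $k$. The induction hypothesis gives $E_{k-1}^s=E_{k-1}$ for small $s$.

- If $k$ is redundant, it stays redundant near $U$, so $\dot f_k\in E_{k-1}$.
- If $k$ is live and essential, then $\dot f_k=0$.
- If $k$ is not live, the groups settled by step $k$ cover all samples. By Lemma A.2, $\dot f_k$ is constant on each group, so $\dot f_k\in E_{k-1}$.

*2.* Suppose not. After replacing $\dot U$ by $-\dot U$ if necessary, there is a smallest $s^*>0$ at which $g_j(i)+s\dot g_j(i)$ vanishes for some tracked pair.

We first show that all $E_j$ stay constant for $s\in[0,s^*]$. If $(j,i)$ is tracked, then so is $(k,i)$ for every $k<j$. By induction on $j$, every tracked pair therefore satisfies
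$$g_j^s(i)=g_j(i)+s\dot g_j(i),\qquad f_j^s(i)=f_j(i)+s\dot f_j(i).\tag{1}$$
Moreover, $g_j^s$ is constant on each group settled at a step $k\le j$. This needs proof only for groups with several members, so let the network be fully connected. The members are tracked in the layer preceding $k$. By Lemma A.2 they have equal outputs and equal derivatives in that layer. By (1) their outputs there agree for all $s\le s^*$, and hence so do all later pre-activations.

It follows that $f_j^s-f_j-s\dot f_j$ is a combination of indicators of groups settled by step $j$, and so lies in $E_{j-1}$. With part 1 we get $f_j^s-f_j\in E_{j-1}$. Thus $E_j^s=E_j$ for all $j$. By Lemma A.1 the segment lies in $\Omega$, and its endpoint $U^{s^*}$ is maximal.

Take a tracked pair $(j,i)$ with $g_j^{s^*}(i)=0$. Since $\dot g_j(i)\neq0$, unit $j$ is redundant. Let $T$ be the level set containing $i$ at step $j$. By (1), for $s<s^*$ close to $s^*$, the samples $i'$ tracked at $j$ with $g_j^s(i')=g_j^s(i)$ are exactly those of $T$.

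Put $\tilde g=g_j^s-g_j^s(i)\mathbf 1$. Its zero set $T'$ is the union of $T$ and some settled groups. For small $\epsilon>0$, the pre-activations $\tilde g$ and $\tilde g\pm\epsilon\mathbf 1$ arise from $U^s$ by changing only $b_j$. These three parameter points are close to $U^{s^*}$, so $j$ is redundant at each of them. Hence
$$(1-a)\epsilon\,\mathbf 1_{T'}=\sigma(\tilde g+\epsilon\mathbf 1)-2\sigma(\tilde g)+\sigma(\tilde g-\epsilon\mathbf 1)\in E_{j-1}.$$
Thus $\mathbf 1_T\in E_{j-1}$, and $T$ would have been settled at step $j$. This is a contradiction. $\square$

We can now state the main theorem.

**Theorem 3.4.** Under Assumption 3.1, the loss $\Phi$ has no bad local valley in each of the following cases.

1. $a>0$ and $M>\binom N2+K(N-1)$.
2. $a>0$, there are two hidden layers, no weights are shared, $K=0$, and $M>N-1+(N-1)^2/8$.
3. $a=0$, the network is fully connected, every hidden layer has at least two units, and $M>\binom N2+K(N-1)+2N$.

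**Proof.** By Lemma A.1 it suffices to find a point of $\Omega$ with $E=\mathbb R^N$. So assume that $\dim E\le N-1$ at the regular maximal point $U$. We claim that the number $M'$ of live skip units satisfies
$$M'\le\binom N2+K(N-1).\tag{2}$$

Let $r\le N-1$ of the live skip units be essential. Consider directions that move only the biases of the other $M'-r$. Impose the conditions $\dot g_t=0$ for the live essential units $t$ in increasing order. Once the earlier conditions hold, Lemma 3.3.1 gives $\dot g_t\in E_{t-1}$. So unit $t$ costs at most $\dim E_{t-1}$ linear equations.

The essential skip units together cost at most $0+1+\dots+(r-1)$ equations. The non-skip units cost at most $K(N-1)$. There is no nonzero solution, because the first unit with $\dot b_j\ne0$ would have $\dot g_j=\dot b_j\mathbf 1$, contrary to Lemma 3.3.2. Hence $M'-r\le\binom r2+K(N-1)$, which gives (2).

*1.* The settled groups are singletons and $E\ne\mathbb R^N$, so every unit is live. Then $M'=M$, contradicting (2).

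*2.* Again every unit is live. No second-layer unit is redundant, since moving its bias alone would contradict Lemma 3.3.2. Let the first layer have $H_1$ units whose outputs span a space of dimension $p$, and let the second layer have $k$ units. Then $p+k\le N-1$.

Move each of the $H_1-p$ redundant units by $\dot g_j=\rho_jg_j+\beta_j\mathbf 1$. By Lemma 3.3.1, every second-layer unit $t$ has $\dot g_t\in E_{H_1}$. So the conditions $\dot g_t=0$ amount to at most $kp$ equations.

At least two samples are tracked at each redundant unit $j$. Otherwise $E_{j-1}$ would contain $N-1$ coordinate vectors as well as $f_j$, which has no zero entry, and would equal $\mathbb R^N$. The entries of $g_j$ are distinct, so Lemma 3.3.2 forces $\rho_j=\beta_j=0$ in every solution. Hence $2(H_1-p)\le kp$, and
$$M=H_1+k\le p+k+\frac{pk}{2}\le N-1+\frac{(N-1)^2}{8},$$
a contradiction.

*3.* Let $F_l$ be the output matrix of layer $l$, with $F_0$ the input matrix. Call the sets of samples with equal rows of $F_l$ the *classes* of layer $l$. Let $W_l$ be the space of vectors that are constant on these classes. Then $\mathbb R^N=W_0\supseteq W_1\supseteq\cdots$, and every unit in layer $l$ or above has its output in $W_l$.

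*The top of the network is free.* The live units form an initial segment $1,\dots,J$. By (2), at least $2N+1$ skip units come after $J$. Let unit $J+1$ lie in layer $l+1$. The settled groups partition the samples, and each group lies in one class of layer $l$. Thus $W_l\subseteq E_J$, and so $E_J=E$.

If $J+1$ is the last unit of its layer, increase both $J$ and $l$ by one. The units after $J$ now include at least two units from every layer above $l$, and at least $2N$ skip units. Since $E_J=E$, Lemma A.1 lets us move them arbitrarily without leaving $\Omega$.

*Readers.* A *reader over layer $l$* is a set of units above layer $l$ that meets every higher hidden layer and contains at least $N$ skip units. The units after $J$ form two disjoint readers. To obtain them, divide these units in each layer into two nonempty parts whose numbers of skip units differ by at most one, and assign the surplus alternately.

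Given a vector $\omega$, let $y=F_l\omega$ have sorted entries $y_{(1)}\le\dots\le y_{(N)}$, and put $y_{(0)}=y_{(1)}-1$. For a unit $j$ of a reader, let $c_j=y_{(\nu)}$, where $\nu$ is the number of the reader's skip units before $j$, capped at $N-1$. We *tune the reader to $\omega$* as follows.

- A unit $j$ in layer $l+1$ gets weights $\omega$ and bias $-c_j$.
- A higher unit $j$ gets weight $1$ from one reader unit $k$ in the preceding layer, all other weights $0$, and bias $c_k-c_j\le0$.

Then $f_j=(y-c_j\mathbf 1)_+$. By triangularity, the skip units of the reader span all vectors that are constant on the level sets of $y$. The tuned parameters depend continuously on $F_l$. A tuned reader is unaffected by the other units above layer $l$.

*Descent to the input.* Tune both readers to a direction that separates the classes of layer $l$. We show that for $l\ge1$ the same situation can be reached with $l-1$ in place of $l$. All moves will fix the layers below $l$ and keep the present space $W_l$ inside $E$. By Lemma A.1 they stay in $\Omega$.

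Choose a unit $j$ of layer $l$. Raise its bias until $g_j>0$. Then perturb its weights slightly, so that $f_j$ separates the classes of layer $l-1$. Rows of $F_l$ that were distinct at the start remain distinct along this path. By compactness, the path splits into finitely many pieces, on each of which a single direction $\omega$ separates all those pairs of rows.

On each piece, keep one reader tuned to its direction. Between pieces, pause, tune the other reader to the next direction, and exchange their roles. At the end, tune the idle reader $\mathcal R$ to the coordinate direction of unit $j$. It now spans $W_{l-1}$ and depends on layer $l$ only through $j$.

Add a different unit of layer $l$ to the other reader. This makes it a reader over layer $l-1$, and we tune it to a direction separating the classes of that layer. Finally add $j$ to $\mathcal R$ and tune $\mathcal R$ likewise.

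Repeating this step down to $l=0$ gives $E=\mathbb R^N$. $\square$

In particular, a fully connected ReLU network of width two with all units connected to the output has no bad local valley once its depth exceeds $N^2/4+N$.

## 4 Counterexamples

Theorem 3.4 asks for quadratically many skip connections, charges $N-1$ more for every unconnected unit, and restricts the architecture for ReLU. None of these features can be removed in general.

**Theorem 4.1.** In each of the following cases there are a network without weight sharing and a two-class training set satisfying Assumption 3.1 for which the cross-entropy loss has a bad local valley. Here $n\ge8$ is any multiple of $4$.

1. $0<a<1$, two hidden layers, $K=0$, $N=4n+4$ and $M=(N-4)^2/8-2$.
2. $0<a<1$, any $K\ge0$, $N=2n+8$ and $M=(K+1)(N-8)/2+1$.
3. $a=0$, $K=0$, $N$ an absolute constant, and any $M\ge7$.

In cases 1 and 3 a bad valley persists under all sufficiently small perturbations of the inputs.

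The proofs are in Appendices B and C. In the first two cases, each upper unit has order $N$ samples on its kink. These samples hold order $N$ private input neurons of that unit in place, although the input neurons of all upper units together span only a proper subspace. In the third case, one neuron is held in a position where it takes only three values. Arbitrarily many neurons reading it then contribute at most three dimensions.

These valleys are not due to a lack of capacity. If $g$ has distinct entries, second differences show that the vectors $\sigma(g+b\mathbf 1)$, $b\in\mathbb R$, span $\mathbb R^N$. Choosing the biases one at a time thus gives $E=\mathbb R^N$ and $\inf\Phi=0$. This works in cases 1 and 2 when $M\ge N$, and in case 3 when $M\ge N+7$.

**Corollary 4.2.** Let $0<a<1$ and $N\ge36$. Among all problems with at most $N$ samples and at most $K$ non-skip units, the largest $M$ that admits a bad local valley is $\Theta(N(N+K))$, with absolute constants. For two hidden layers, unshared weights and $K=0$, it is $N^2/8+O(N)$.

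**Proof.** Combine parts 1 and 2 of Theorems 3.4 and 4.1, taking $n$ as large as possible. $\square$

## 5 Related work

The architectures, the data assumption and the reduction to a full-rank point are those of Nguyen, Mukkamala and Hein (2019). Venturi et al. (2019) exclude spurious valleys for one hidden layer of width $N$. The closest result for deep piecewise linear networks is by Nguyen (2019). It requires a layer of width $N$ followed by decreasing widths for leaky ReLU, and width $N$ in every hidden layer for ReLU. Both papers free a dependent neuron by rerouting its outgoing weights. Lemma 3.3 replaces this step where rerouting is impossible.

Li et al. (2022) allow all continuous activations, but need a wide layer and exclude only compact basins. Lin et al. (2020) obtain spurious valleys from a sparse output layer, whereas our skip units are connected to every output. Other results on skip connections bound the depth of local minima (Wang et al., 2020), add a regularized exponential neuron (Liang et al., 2018), or treat shallow teacher–student models (Zimmermann et al., 2026).

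Several of our tools have precedents. The triangular system of hinge functions appears in Zhang et al. (2017). Handing a task back and forth between two halves of a network is used by Nguyen (2019) and Kuditipudi et al. (2019). Laurent and von Brecht (2018) identify kinks as the source of sharp local minima. Rolnick and Kording (2020) recover ReLU parameters from breakpoints.

## 6 Conclusion

In the worst case over architectures with all hidden units connected to the output, $N$ skip connections remove bad local valleys for the sigmoid, order $N^2$ are necessary and sufficient for leaky ReLU, and no number suffices for ReLU. Fully connected ReLU networks of width at least two need at most order $N^2$.

Our lower bounds use sparse architectures. We do not know whether a linear number suffices for fully connected networks. For leaky ReLU at arbitrary depth and $K=0$, the leading constant lies between $1/8$ and $1/2$. All results concern sublevel sets and make no claim about the convergence of gradient methods.

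## A Mathematical tools

**Lemma A.1.** Let $\Omega$ be the projection of a local valley $C$.

1. A continuous path $U^s$ with $U^0\in\Omega$ and $E(U^s)\supseteq E(U^0)$ for all $s$ stays in $\Omega$.
2. If $E(U)=\mathbb R^N$ for some $U\in\Omega$, then $C$ is not bad.

**Proof.** The fibers $\{V:\Phi(U,V)<\alpha\}$ are convex, so each lies in one component of the open set $L_\alpha$. The projections of the components are therefore open and pairwise disjoint.

In part 1, every output attainable at $U^0$ is attainable at $U^s$. The path lies in the union of these projections, and hence in $\Omega$. In part 2, $C$ contains the whole fiber over $U$, on which $\inf\Phi=\inf\varphi$. $\square$

**Lemma A.2.** Regular points are dense. At a regular point $U$ the following hold.

1. If $a>0$, every $g_j$ has distinct entries.
2. If the network is fully connected and $g_j(i)=g_j(i')$, then samples $i$ and $i'$ have equal outputs in the layer preceding $j$, for all parameters near $U$.

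**Proof.** Adjusting the biases in order shows that the points with no zero pre-activation are open and dense. In any open set of such points, a point with the fewest equalities $g_j(i)=g_j(i')$ is regular.

*1.* Near $U$, the value $g_j(i)$ is a polynomial in the parameters, with one term for each path ending at $j$. The term is the product of the weights on the path, the slopes of sample $i$ along it, and the bias or input coordinate at its start. Different paths give different monomials, even with shared weights, because a path can be read backwards from $j$ off its weights.

Suppose $g_j(i)=g_j(i')$ near $U$, and fix a path from a first-layer unit $k$ to $j$. The monomial containing $b_k$ shows that the two samples have the same product of slopes along this path. This product is nonzero because $a>0$. The monomials containing the input weights of $k$ then give $x_i|_{S_k}=x_{i'}|_{S_k}$. Hence $i=i'$.

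*2.* Differentiate the equality with respect to the incoming weights of $j$. $\square$

For two classes the cross-entropy depends only on the difference $G\in\mathbb R^N$ of the two outputs. From now on we treat $G$ as the network output, and write
$$\varphi(G)=\frac1N\sum_i\big(\log(1+e^{G_i})-y_iG_i\big),\qquad y_i\in\{0,1\}.$$
This function is positive and strictly convex, with infimum $0$.

**Lemma A.3.** Let $\mathcal O$ be an open set of parameters and $\kappa:\mathcal O\to\mathbb R^D$ a continuous map. Let $\mathcal B$ be a closed ball with center $\kappa^*\in\kappa(\mathcal O)$, and let $\bar\Phi:\mathcal B\to(0,\infty)$ be continuous. Suppose that

- $\kappa^{-1}(\mathcal B)$ is closed in the whole parameter space,
- $\Phi=\bar\Phi\circ\kappa$ on $\kappa^{-1}(\mathcal B)$, and
- $\bar\Phi(\kappa^*)<\alpha:=\min_{\partial\mathcal B}\bar\Phi$.

Then $\Phi$ has a bad local valley.

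**Proof.** The set $L_\alpha\cap\kappa^{-1}(\mathcal B)=L_\alpha\cap\kappa^{-1}(\operatorname{int}\mathcal B)$ is nonempty, open and closed in $L_\alpha$. It therefore contains a component of $L_\alpha$. On that component $\Phi\ge\min_{\mathcal B}\bar\Phi>0$. $\square$

**Lemma A.4.** Let $R\in\mathbb R^N$ have no zero entry, and set $y_i=1$ exactly when $R_i<0$. There is $c\in(0,1/\max_i|R_i|)$ such that
$$G_i^*=\operatorname{sgn}(R_i)\log\frac{c|R_i|}{1-c|R_i|}$$
satisfies $\langle R,G^*\rangle=0$. This $G^*$ is the unique minimizer of $\varphi$ on the half-space $\langle R,G\rangle\ge0$.

**Proof.** As $c$ runs through the interval, $\langle R,G^*\rangle$ increases from $-\infty$ to $\infty$. Also $\nabla\varphi(G^*)=cR/N$. Strict convexity gives the last claim. $\square$

## B Proof of Theorem 4.1 for leaky ReLU

Let $0<a<1$ and $k=2n-2$. Both networks consist of *hosts* and *feeders*. Each host reads $n$ feeders of its own. A feeder is a first-layer skip unit that reads one input coordinate.

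- In case 1 there are $k$ hosts, all in the second layer and all skip units. Thus $M=k(n+1)=2n^2-2$.
- In case 2 there are hosts $0,\dots,K$. Host $l<K$ also reads host $l+1$, and among the hosts only host $0$ is a skip unit. Thus $M=n(K+1)+1$.

### B.1 Realizing a subspace by feeders

**Lemma B.1.** Let $X_0,\dots,X_n$ be disjoint sets of samples, let $\chi_j=\mathbf 1_{X_0\cup X_j}$, and let $Q=\operatorname{span}(\mathbf 1,\chi_1,\dots,\chi_n)$. Let $Q\subset P^0\subset P\subseteq\mathbb R^N$ have dimensions $n+1$, $2n$ and $2n+1$, and suppose that $P$ separates the samples. Let $\pi\in P^0\setminus Q$, and let finitely many vectors $q_1,q_2,\dots\in P\setminus P^0$ be congruent modulo $P^0$.

Then there are $\xi_1,\dots,\xi_n\in\mathbb R^N$, each with distinct nonzero entries and with $\xi_j$ positive exactly on $X_0\cup X_j$, such that the following hold for $\phi_j=\sigma(\xi_j)$ and $d_j=a\mathbf 1+(1-a)\chi_j$.

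1. The vectors $\mathbf 1,\phi_j,d_j$ form a basis of $P$, and $\pi\in\operatorname{span}(\phi_1,\dots,\phi_n)$.
2. The expansion $q_t=b\mathbf 1+\sum_j(\rho_j\phi_j+\beta_jd_j)$ of each $q_t$ satisfies
$$|\beta_j|<|\rho_j|\min_i|\xi_j(i)|\quad\text{for all }j.\tag{3}$$
For $t=1$ all $\beta_j$ vanish.

**Proof.** Divide $1,\dots,n$ into consecutive blocks of four, with signs $\varsigma_j=+,+,-,-$ in each block. For an index $j$, let $j'$ be the other index of the same sign in its block, and let $j'',j'''$ be the remaining two. Put
$$\phi_j^0=-\mathbf 1+2\chi_j-\chi_{j'}+\tfrac12(\chi_{j''}+\chi_{j'''}).$$
This vector equals $1$ on $X_0\cup X_j$ and is at most $-1/2$ elsewhere. In each block $\sum\varsigma_j\phi_j^0=0$.

Choose a basis $\psi_1,\dots,\psi_{n-1}$ of $P^0$ modulo $Q$ with $\psi_1+\psi_2-\psi_3-\psi_4=\pi$. For $\eta>0$ put $\phi_j=\phi_j^0+\eta\psi_j$ for $j<n$, and define $\phi_n$ by $\sum_j\varsigma_j\phi_j=\eta^2q_1$. The $\phi_j$ form a basis of $P$ modulo $Q$, and $\phi_1+\phi_2-\phi_3-\phi_4=\eta\pi$. This proves part 1.

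As $\eta\to0$ we have $\phi_j\to\phi_j^0$ for all $j$. For small $\eta$, the vector $\xi_j=\sigma^{-1}(\phi_j)$ therefore has the required signs, and its entries have modulus at least $1/4$. Write $q_t-q_1=\sum_{j<n}c_j\psi_j+q$ with $q\in Q$, and set $c_n=0$. Then
$$\eta^2q_t=\sum_j(\varsigma_j+\eta c_j)\phi_j-\eta\sum_jc_j\phi_j^0+\eta^2q .$$
Hence $\beta_j/\rho_j=O(\eta)$, which proves part 2 for small $\eta$.

Finally add one small generic vector of $P$ to all the $\phi_j$. This makes their entries distinct. It preserves both signed sums and all open conditions. $\square$

Suppose that the feeders of host $h$ read input coordinates $\xi_j$ supplied by Lemma B.1 for a space $P_h$. Let $\mu_h$ be the product of the weights on the path from $h$ to the output. Let $\mathcal O$ be the set where all $\mu_h$ and all input weights are positive.

Consider a feeder with input weight $u$, bias $b$, weight $w$ to its host $h$, and output weight $v$. Put $\rho=\mu_hwu$ and $\beta=\mu_hwb$. On $\mathcal O$, if (3) holds, this feeder outputs $u\phi_j+bd_j$. Define $\kappa=(p,(q_h)_h)$ by
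$$q_h=\mu_hb_h\mathbf 1+\sum_{\text{feeders of }h}(\rho\phi_j+\beta d_j)\in P_h,\qquad p=\sum_{\text{all feeders}}v(u\phi_j+bd_j)\in\sum_hP_h .$$
By positive homogeneity, wherever (3) holds in $\mathcal O$, the output is
$$G=p+\sum_{t=1}^k\sigma(q_t)\quad\text{in case 1},\qquad G=p+\sigma\big(q_0+\sigma(q_1+\dots+\sigma(q_K))\big)\quad\text{in case 2}.\tag{4}$$

Let $\kappa^*$ consist of $p=\pi$ and the vectors $q_h$ given to Lemma B.1. It is attained, because the feeders of a host with all $\beta_j=0$ output multiples of the $\phi_j$, whose span contains $\pi$.

On a small ball $\mathcal B$ around $\kappa^*$, condition (3) holds, so no $\rho$ vanishes. The formulas for $\kappa$ are polynomial in the parameters. A limit of points of $\kappa^{-1}(\mathcal B)$ therefore has all $\mu_h\ne0$ and all $u\ne0$, and so lies in $\mathcal O$. Thus $\kappa^{-1}(\mathcal B)$ is closed.

By Lemmas A.3 and A.4, it remains to choose $R$ and the data of Lemma B.1 so that the output (4) has the following property.

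$(\ast)$ *Near $\kappa^*$ we have $\langle R,G\rangle\ge0$, and $G=G^*$ holds exactly at $\kappa^*$.*

### B.2 Two hidden layers

There are $2k+8=4n+4$ samples, named $\mathsf A_s,\mathsf B_s$ for $s\le k$, $\mathsf W_1,\mathsf W_2,\mathsf W_3$, and $\mathsf Z_1,\dots,\mathsf Z_5$. The table defines $R$ and vectors $\gamma_1,\dots,\gamma_k$. In it $s\ne t$.

| | $\mathsf A_t$ | $\mathsf B_t$ | $\mathsf A_s$ | $\mathsf B_s$ | $\mathsf W_1$ | $\mathsf W_2$ | $\mathsf W_3$ | $\mathsf Z_1$ | $\mathsf Z_2$ | $\mathsf Z_3$ | $\mathsf Z_4$ | $\mathsf Z_5$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $R$ | $2$ | $-1$ | $2$ | $-1$ | $2$ | $-2$ | $-1$ | $1$ | $3$ | $-k-1$ | $2k$ | $-2k-2$ |
| $\gamma_t$ | $2$ | $1$ | $0$ | $-1$ | $0$ | $1$ | $-1$ | $0$ | $0$ | $\frac1{k+1}$ | $-1$ | $\frac{-k}{2k+2}$ |

Let $\chi_s$ be the indicator of $\{\mathsf A_s,\mathsf B_s,\mathsf W_1,\mathsf W_2,\mathsf W_3\}$. Put $\lambda_t(i)=R_i\operatorname{sgn}\gamma_t(i)$, with $\operatorname{sgn}0=0$.

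The table shows that $R$ and $\lambda_t$ are orthogonal to $\mathbf 1$, to all $\chi_s$, and to the positive and negative parts of $\gamma_t$. Since $\gamma_s-\gamma_t=2(\chi_s-\chi_t)$, they are orthogonal to all $\gamma_s$. The table also gives
$$\langle\lambda_t,\sigma(\gamma_s)\rangle=\begin{cases}0&s=t,\\-2(1-a)&s\ne t.\end{cases}\tag{5}$$

Take $G^*$ from Lemma A.4. Where $\gamma_t(i)\ge0$ we have $|R_i|\le k+1$. There $c|R_i|<1/2$, so $R_iG_i^*<0$. Hence
$$\langle\lambda_t,G^*\rangle=\langle\lambda_t+R,G^*\rangle<0,$$
and this number does not depend on $t$. By (5) there is $\tau>0$ such that $\pi=G^*-\tau\sum_s\sigma(\gamma_s)$ is orthogonal to every $\lambda_t$. It is also orthogonal to $R$. Put
$$P^0=\operatorname{span}(\mathbf 1,\pi,\chi_1,\dots,\chi_k),\qquad P=P^0+\mathbb R\gamma_1 .$$

Let $Z_t$ be the zero set of $\gamma_t$. A combination of the generators of $P^0$ that vanishes on $Z_t$ is trivial. Indeed, the samples $\mathsf Z_1,\mathsf Z_2$ eliminate $\mathbf 1$ and $\pi$, because $G^*$ differs on them. The samples $\mathsf A_s$ then eliminate $\chi_s$ for $s\ne t$, and $\mathsf W_1$ eliminates $\chi_t$.

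Thus $\dim P^0=2n$ and $\dim P=2n+1$. The only vectors of $P$ vanishing on $Z_t$ are the multiples of $\gamma_t$. The $\chi_s$ and $\gamma_s$ separate all pairs of samples except $\mathsf Z_1,\mathsf Z_2$, which $\pi$ separates. Apply Lemma B.1 to the vectors $\tau\gamma_t$, and let all hosts use the resulting $n$ input coordinates.

We have $\sigma(q)=\frac{1+a}2q+\frac{1-a}2|q|$, and $P$ is orthogonal to $R$ and to every $\lambda_t$. Near $\kappa^*$ this gives
$$\langle R,G\rangle=\frac{1-a}2\sum_t\sum_{i\in Z_t}R_i\,|q_t(i)|\ge0,$$
because $R>0$ on $Z_t$. If $G=G^*$, equality holds, so $q_t=\tau_t\gamma_t$ with $\tau_t>0$. The matrix (5) is invertible, so pairing with the $\lambda_s$ gives $\tau_t=\tau$. Then $p=\pi$. This proves $(\ast)$.

Written in the common basis $\mathbf 1,\phi_j,d_j$, the map $\kappa$ does not depend on the inputs, while (3) and (4) depend on them continuously. The hypotheses of Lemma A.3 therefore survive small perturbations of the inputs. $\square$

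### B.3 A chain of non-skip units

There are $k+10=2n+8$ samples. They consist of the set $Z=\{\mathsf A_1,\dots,\mathsf A_k,\mathsf Z_1,\mathsf Z_2\}$ and the eight samples $\mathsf W_1^\pm,\dots,\mathsf W_4^\pm$. Put $\Lambda=k+4$.

| | $\mathsf A_s$ | $\mathsf Z_1$ | $\mathsf Z_2$ | $\mathsf W_1^+$ | $\mathsf W_2^+$ | $\mathsf W_3^+$ | $\mathsf W_4^+$ | $\mathsf W_1^-$ | $\mathsf W_2^-$ | $\mathsf W_3^-$ | $\mathsf W_4^-$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $R$ | $2$ | $2$ | $4$ | $-1$ | $1$ | $1$ | $-\Lambda$ | $-1$ | $1$ | $1$ | $-\Lambda$ |
| $\gamma_K$ | $0$ | $0$ | $0$ | $1$ | $0$ | $2$ | $1/\Lambda$ | $-2$ | $-1$ | $-3$ | $-2/\Lambda$ |

Define $h_K^*=\gamma_K$ and $h_l^*=\gamma_l+\sigma(h_{l+1}^*)$. For $l<K$ take $\gamma_l=\pm2(e_{\mathsf W_2^+}-e_{\mathsf W_3^+})$, with the sign that exchanges the values $0$ and $2$ on these two samples. Let $o_l$ be the one of them at which $h_l^*$ vanishes.

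Let $\epsilon>0$ be small. Outside $Z$, define $\lambda_0=R$ and
$$\lambda_{l+1}(i)=\lambda_l(i)\cdot\begin{cases}a&i=\mathsf W_\nu^-,\\1-\epsilon&i=o_l,\\1&\text{otherwise.}\end{cases}$$
At $\epsilon=0$, each $\gamma_l$ is orthogonal to $R$ and to $\lambda_{l+1}$. For $\epsilon>0$ we restore both relations by changing $\gamma_l$ by $O(\epsilon)$ at $\mathsf W_4^\pm$. This is possible because $R$ and $\lambda_{l+1}$ restrict there to the independent vectors $-\Lambda(1,1)$ and $-\Lambda(1,a^{l+1})$.

After this change, $h_l^*$ still vanishes exactly on $Z\cup\{o_l\}$ and keeps its other signs. With $h_{K+1}^*=0$ we get
$$\langle\lambda_l,\sigma(h_l^*)\rangle=\langle\lambda_{l+1},h_l^*\rangle=\langle\lambda_{l+1},\sigma(h_{l+1}^*)\rangle ,$$
and therefore $\langle R,\sigma(h_0^*)\rangle=0$.

Take $G^*$ from Lemma A.4, and let $\chi_s$ be the indicator of $\{\mathsf A_s,\mathsf W_1^+,\mathsf W_1^-\}$. Put
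$$\pi=G^*-\epsilon\sigma(h_0^*),\qquad P^0=\operatorname{span}(\mathbf 1,\pi,\chi_1,\dots,\chi_k),\qquad P_l=P^0\oplus\mathbb R\gamma_l .$$
All these spaces are orthogonal to $R$. As in Section B.2, restriction to $Z$ is an isomorphism $P^0\to\mathbb R^Z$.

For small $\epsilon>0$, the space $P^0$ separates the samples. Indeed, at $\epsilon=0$ the nonzero entries of $h_0^*$ are distinct, and its zeros are separated by $G^*$ and the $\chi_s$. Apply Lemma B.1 to each pair $(P_l,\epsilon\gamma_l)$, giving each host its own input coordinates.

Extend $\lambda_l$ to $Z$ in the unique way that makes it orthogonal to $P^0$. Then $\lambda_0=R$, and $\lambda_{l+1}\perp P_l$. The extension is continuous in $\epsilon$. At $\epsilon=0$, every vector of $P^0$ has equal entries at $\mathsf W_\nu^+$ and $\mathsf W_\nu^-$, so $\lambda_l=\frac{1+a^l}2R$ on $Z$. For small $\epsilon>0$ it follows that
$$0<a\lambda_l(i)<\lambda_{l+1}(i)<\lambda_l(i)\qquad\text{for }i\in Z\cup\{o_l\}.\tag{6}$$

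Near $\kappa^*$, put $h_K=q_K$ and $h_l=q_l+\sigma(h_{l+1})$. Since $\lambda_{l+1}\perp q_l$, telescoping gives
$$\langle R,G\rangle=\sum_{l=0}^K\sum_i\big(\lambda_l(i)\,\sigma(h_l(i))-\lambda_{l+1}(i)\,h_l(i)\big).$$
The terms with $i\notin Z\cup\{o_l\}$ vanish. By (6), each remaining term is nonnegative, and is zero only if $h_l(i)=0$. Thus $\langle R,G\rangle\ge0$.

Suppose $G=G^*$. Then every $h_l$ vanishes on $Z\cup\{o_l\}$. So every $q_l$ vanishes on $Z$, and $q_l=\tau_l\gamma_l$. The conditions at $o_{K-1},\dots,o_0$ successively force all $\tau_l$ to equal one number $\tau>0$. Hence $G=p+\tau\sigma(h_0^*)$.

Finally, $\sigma(h_0^*)\notin\sum_lP_l$. Otherwise, since it vanishes on $Z$, it would be a combination of the $\gamma_l$. Its values $(1,-2a^{K+1})$ at $\mathsf W_1^\pm$ would then be proportional to $(1,-2)$, which they are not. Therefore $\tau=\epsilon$ and $p=\pi$. This proves $(\ast)$. $\square$

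## C Proof of Theorem 4.1 for ReLU

The input is $(z_1,z_2,z_3)\in\mathbb R^3$, and all hidden units are skip units. For $j\le3$, unit $j$ reads $z_j$. Unit 4 reads units 1 and 2, unit 5 reads unit 4, unit 6 reads units 3 and 5, and unit 7 reads units 3 and 4. The other $M-7$ units read only unit 5.

Let $r_1,r_2,r_3$ be the input weights, and put
$$r_4=b_4,\qquad r_5=-u_{4\to5}r_4,\qquad r_6=-u_{3\to6}r_3,\qquad r_7=-u_{3\to7}r_3 .$$
On the open set $\mathcal O$ where all $r_j>0$, we have $f_j=r_j\bar f_j$ with
$$\bar f_j=(z_j-c_j)_+\ \ (j\le3),\qquad \bar f_4=(1+\alpha_1\bar f_1-\alpha_2\bar f_2)_+,\qquad \bar f_5=(\gamma-\bar f_4)_+,$$
$$\bar f_6=(\delta+\mu\bar f_5-\bar f_3)_+,\qquad \bar f_7=(\delta'+\mu'\bar f_4-\bar f_3)_+ .$$
The coefficients are continuous functions on $\mathcal O$. Their reference values are
$$c_j=0,\qquad\alpha_1=\alpha_2=\mu=\mu'=1,\qquad\gamma=2,\qquad\delta=3,\qquad\delta'=8 .$$

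Consider the grid $(T_1\cup T_2\cup T_3)\times\{-1,1,2,6,7,15,16\}$, where
$$T_1=\{(-1,-1)\},\qquad T_2=\{-1,1,2\}\times\{4,5\},\qquad T_3=\{4,5\}\times\{-1,1,2\}.$$
At the reference values, no pre-activation of units $1,\dots,7$ vanishes on the grid. For nearby coefficients and nearby inputs, $\bar f_5$ equals exactly $\gamma-1$, $\gamma$ and $0$ over $T_1$, $T_2$ and $T_3$, respectively. So unit 5 and the $M-7$ extra units together contribute a constant $w_\nu$ over $T_\nu$. The output there is
$$G=w_\nu+\sum_{j\in\{1,2,3,4,6,7\}}v_j\bar f_j ,\tag{7}$$
where $v_j$ is $r_j$ times the output weight of unit $j$.

Let $\kappa$ collect the coefficients, the $v_j$ and the $w_\nu$. It is continuous on $\mathcal O$. Let $\kappa^*$ consist of the reference values together with $v_j=\log2$ and $w_\nu=0$. This point is attained.

For a small ball $\mathcal B$ around $\kappa^*$, the set $\kappa^{-1}(\mathcal B)$ is closed. Indeed, the $v_j$ and $\mu$ are bounded away from zero on $\mathcal B$. A limit point therefore has $r_j>0$ for $j\ne5$, and the identity $\mu r_6=u_{5\to6}r_5$ gives $r_5>0$.

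*The values of (7) on the grid determine $\kappa\in\mathcal B$.* Fix $(z_1,z_2)$. As a function of $z_3$, the output has four affine pieces, with slopes
$$0,\qquad v_3-v_6-v_7,\qquad v_3-v_7,\qquad v_3$$
and breakpoints
$$c_3,\qquad c_3+\delta+\mu\bar f_5,\qquad c_3+\delta'+\mu'\bar f_4 .$$
At $\kappa^*$ the breakpoints lie in $\{0\}$, $[3,5]$ and $[8,14]$. So the first piece contains one grid point and each other piece contains two. Consecutive slopes differ. We thus recover $v_3,v_6,v_7,c_3$ and the functions $\delta+\mu\bar f_5$ and $\delta'+\mu'\bar f_4$. The remaining coordinates follow in three steps.

- The first function gives $\delta$ on $T_3$, and then $\mu$ and $\gamma$ on $T_1\cup T_2$.
- The second gives $\delta'$ on $T_2$, then $\mu'$ on $T_1$, and then $\alpha_1,c_1,\alpha_2,c_2$ on $T_3$.
- The remaining part of (7) gives $v_1,v_2,w_2$ on $T_2$, then $v_4,w_3$ on $T_3$, and then $w_1$ on $T_1$.

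*The training set.* At $\kappa^*$, the output at each grid point is $\ell\log2$ for some integer $\ell\ge0$. Take $2^\ell$ copies of that point with label $1$ and one copy with label $0$. Their total loss is uniquely minimized by the output $\ell\log2$. Hence $\kappa^*$ is the unique minimizer of $\bar\Phi=\varphi(G)$ on $\mathcal B$, and Lemma A.3 applies.

Formula (7) remains valid for nearby inputs, depends continuously on them, and does not involve $M$. The hypotheses of Lemma A.3 therefore hold for every $M\ge7$ and all sufficiently small perturbations of the inputs. A generic perturbation also satisfies Assumption 3.1. $\square$
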